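# Exact Robust PCA from One Randomly Weighted SVD, up to the Worst-Case Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis (RPCA) splits an $m\times n$ matrix into a low-rank part $L$ and a sparse part $S$. Dutta, Gong, Li and Shah suggested that weights could take over the role of the $\ell_1$ norm in this task. We show that they can, provided the weights are random rank-one matrices.

Let $L$ have rank $r$ and be $\mu$-incoherent after some unknown rescaling of its rows and columns. Let at most a fraction $\alpha$ of each row and column be corrupted, in arbitrary positions and by arbitrary amounts. If $\alpha\mu r<1/4$, then with probability one every entry of $S$ is given by an explicit formula in the singular value decomposition of one weighted matrix of polynomial size. The constant is optimal, because at $\alpha\mu r=1/4$ the decomposition need not be unique. If any $r$ rows and any $r$ columns of $L$ are independent, then $\alpha r<1/4$ suffices, however coherent $L$ is.

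Under the same conditions, the rank of the weighted matrix equals the minimum of a nonconvex rank-plus-sparsity objective, and so certifies the output. We also bound the effect of dense noise, and give a sampled version whose cost is nearly linear in $m+n$ at any fixed margin below the threshold.

## 1. Introduction

Classical principal component analysis approximates a matrix $X\in\mathbb R^{m\times n}$ by a matrix of low rank, and one singular value decomposition (SVD) solves it. One SVD also solves its convex counterpart, the singular value thresholding (SVT) problem (Cai et al., 2010):

$$\min_B\Big\{\tfrac12\|X-B\|_F^2+\tau\|B\|_*\Big\}.\tag{1}$$

A few grossly wrong entries can ruin both solutions. In RPCA one therefore writes $X=L+S$, with $L$ of rank $r$ and $S$ sparse, and seeks the two parts. The standard tool (Candès et al., 2011; Chandrasekaran et al., 2011) is

$$\min_B\big\{\|X-B\|_{\ell_1}+\lambda\|B\|_*\big\}.\tag{2}$$

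It is solved iteratively, and it is the convex relaxation of

$$\min_B\big\{\|X-B\|_0+\lambda\operatorname{rank}(B)\big\},\tag{3}$$

where $\|\cdot\|_0$ counts nonzero entries.

Dutta et al. (2017) proposed to obtain robustness from a nonsingular weight matrix $W$ instead. Their weighted SVT (WSVT) problem is

$$\min_B\Big\{\tfrac12\|(X-B)W\|_F^2+\tau\|B\|_*\Big\}.\tag{4}$$

In their experiments on background estimation, where the columns of $X$ are video frames, it matched or improved on (2). This raises a question: can weighting provably deliver the robustness of (2) while keeping the explicit character of (1)?

In this paper we show that it can. The weights in (4) are not enough (Section 4.2), so we use entrywise weights, as Srebro and Jaakkola (2003) did, but let each weight be a random $k\times k$ matrix of rank one. The weighted matrix $X\odot W$ has blocks $X_{ij}W_{ij}$. Suppose $S$ has at most $d$ nonzero entries per row and column, and $k=2d$. Under a condition on the linear dependencies among the rows and columns of $L$, we prove

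$$\operatorname{rank}(X\odot W)=k^2\operatorname{rank}(L)+\|S\|_0 ,\tag{5}$$

and we read $S$ off the pseudoinverse of $X\odot W$. This gives a closed form for the solution of (3), without passing through (2).

To compare with earlier work, recall that $L$ is *$\mu$-incoherent* if orthonormal bases $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ of its column and row spaces have squared row norms at most $\mu r/m$ and $\mu r/n$, respectively. Let $\alpha$ bound the fraction of nonzero entries in each row and column of $S$.

Hsu et al. (2011) proved that (2) recovers $L$ when $\alpha\mu r\le 1/15$. Optimizing the free parameter in their general conditions gives $\alpha\mu r<1/8$. Netrapalli et al. (2014) and Cherapanamjeri et al. (2017) gave faster iterative methods for $\alpha\mu r$ below a small constant. For coherent matrices, Wang et al. (2014) computed row and column weights that flatten estimated leverage scores, and showed experimentally that this helps RPCA. Hardt and Moitra (2013) used general position in place of incoherence in a different model, where whole columns are outliers.

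Our method succeeds whenever $\alpha\mu r<1/4$, and no method can succeed on all instances with $\alpha\mu r=1/4$. Moreover, $\mu$ may be measured after the best diagonal rescaling of $L$, which the algorithm never has to find. For matrices in general position, $\mu$ may be replaced by $1$. We know of no earlier polynomial-time method that reaches this threshold. The threshold is a worst-case one: random supports allow larger fractions (Candès et al., 2011).

Several known ideas lie behind the construction. Linear maps under which rank adds up over simple summands are called flattenings (Landsberg and Ottaviani, 2013), and Kothari et al. (2024) used them to decompose tensors. Locating errors by linear algebra goes back to algebraic decoding (Welch and Berlekamp, 1986). Our main lemma is a dimension count in the spirit of Schofield (1992).

Section 2 derives the algorithm and Section 3 states its guarantees. Section 4 treats background estimation and compares the method with (2) and (4). The proofs of the main results are in Appendix A.

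## 2. Solving the RPCA problem by weighting

Attach a vector $p_i\in\mathbb R^k$ to row $i$ and a vector $q_j\in\mathbb R^k$ to column $j$, and set $W_{ij}=q_jp_i^T$. The order matters, since the blocks $p_iq_j^T$ would leave the rank of $X$ unchanged. With $f_{ij}=e_i\otimes q_j$ and $g_{ij}=e_j\otimes p_i$, the weighted matrix is

$$M=X\odot W=\sum_{i,j}X_{ij}\,f_{ij}g_{ij}^T\in\mathbb R^{mk\times nk}.$$

Write $L=UV^T$, where $U$ and $V$ have $r$ columns and have rows $u_i^T$ and $v_j^T$. Let $F_L$ have block rows $u_i^T\otimes p_i^T\otimes I_k$, and let $G_L$ have block rows $v_j^T\otimes I_k\otimes q_j^T$. Each has $rk^2$ columns, and block $(i,j)$ of $F_LG_L^T$ is $L_{ij}q_jp_i^T$. If $\Omega$ denotes the support of $S$, then

$$M=F_LG_L^T+\sum_{(i,j)\in\Omega}S_{ij}\,f_{ij}g_{ij}^T .\tag{6}$$

So each unit of rank contributes $k^2$ rank-one terms, while each outlier contributes one. The same expansion applies to any splitting of $X$. Hence, for all weights and all $B$,

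$$\operatorname{rank}(M)\le k^2\operatorname{rank}(B)+\|X-B\|_0 .\tag{7}$$

When the $p_i$ and $q_j$ are coordinate vectors, $M$ is a direct sum of $k^2$ submatrices of $X$. In that case (7) is a form of the submatrix argument used for matrix rigidity (Shokrollahi et al., 1997).

We will show that for generic weights the left factors in (6) are linearly independent, and so are the right factors. This remains true after any one further pair $f_{ij},g_{ij}$ is added. The outliers are then given by

$$\hat S_{ij}=\begin{cases}\dfrac1{g_{ij}^TM^+f_{ij}}&\text{if }f_{ij}\in\operatorname{range}(M),\\[2mm]0&\text{otherwise,}\end{cases}\tag{8}$$

where $M^+$ is the pseudoinverse.

> **Algorithm 1: RPCA by one weighted SVD**
>
> **Input:** $X\in\mathbb R^{m\times n}$ and an integer $d\ge1$.
> 1. Set $k=2d$. Draw independent standard Gaussian vectors $p_i,q_j\in\mathbb R^k$.
> 2. Form $M=X\odot W$ and compute its SVD.
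> 3. Compute $\hat S$ from (8). Report failure if a denominator vanishes.
>
> **Output:** $\hat L=X-\hat S$.

For noisy data we use a regularized formula, which comes from the same SVD. For $\tau>0$, with $f=f_{ij}$ and $g=g_{ij}$, put

$$a=\tau f^T(MM^T+\tau^2I)^{-1}f,\quad b=\tau g^T(M^TM+\tau^2I)^{-1}g,\quad c=g^TM^T(MM^T+\tau^2I)^{-1}f,$$

$$\hat S^\tau_{ij}=\frac{c}{ab+c^2}.\tag{9}$$

## 3. Recovery analysis

A *row basis* of $L$ is a set of $r$ linearly independent rows, and a *column basis* is defined likewise. Let $\theta(L)$ be the least $\theta$ for which there are a random row basis and a random column basis that contain each given row, respectively column, with probability at most $\theta$.

This number is unchanged when rows and columns are rescaled. If $L$ has $t$ disjoint row bases and $t$ disjoint column bases, then $\theta(L)\le1/t$. If $L$ is $n\times n$ and $\mu$-incoherent, then $\theta(L)\le\mu r/n$ by Lemma 6.

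Throughout, $L$ and $S$ are fixed before the weights are drawn, and arithmetic is exact.

**Theorem 1.** *Let $X=L+S$, where $S$ has at most $d\ge1$ nonzero entries in each row and column, and suppose*

$$4d\,\theta(L)<1.$$

*Let $k=2d$. There is a nonzero polynomial in the coordinates of the $p_i$ and $q_j$, of degree at most $mn(m+n)k$, such that the following hold wherever it does not vanish.*

*(i) $\operatorname{rank}(M)=k^2\operatorname{rank}(L)+\|S\|_0$.*

*(ii) Formula (8) gives $\hat S=S$.*

*(iii) $L$ is the unique minimizer of (3) with $\lambda=k^2$, and the minimum equals $\operatorname{rank}(M)$.*

*In particular, Algorithm 1 returns $L$ with probability one.*

If the coordinates are instead uniform on $\{1,\dots,K\}$, the failure probability is at most $mn(m+n)k/K$ (Schwartz, 1980). Since (8) can be evaluated by Gaussian elimination, rational inputs need only polynomially many bit operations. The proof also works over any field, with a generalized inverse in place of $M^+$ and weights from a large enough extension.

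By (7), the equality $\operatorname{rank}(M)=k^2\operatorname{rank}(\hat L)+\|\hat S\|_0$ proves that an output solves (3). This check requires no assumption on $X$.

The method can also use prior weights like those in (4). To give a row or column an integer *multiplicity* is to repeat it that many times before running Algorithm 1.

**Corollary 2.** *Let $X=L+S$ with $\operatorname{rank}(L)=r$.*

*(i) Let $w_i$, $w'_j$ and $d$ be positive integers such that*

$$\sum_{i:\,S_{ij}\ne0}w_i\le d\ \text{ for all }j,\qquad\sum_{j:\,S_{ij}\ne0}w'_j\le d\ \text{ for all }i.$$

*Suppose there are a random row basis $I$ and a random column basis $J$ with $\Pr(i\in I)<w_i/(4d)$ and $\Pr(j\in J)<w'_j/(4d)$ for all $i,j$. Then Algorithm 1 with multiplicities $w_i,w'_j$ recovers $L$ with probability one.*

*(ii) Let at most a fraction $\alpha$ of each row and column of $S$ be nonzero. Assume one of the following:*

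- *$D_1LD_2$ is $\mu$-incoherent for some nonsingular diagonal $D_1,D_2$, and $\alpha\mu r<1/4$;*
- *any $r$ rows and any $r$ columns of $L$ are independent, and $\alpha r<1/4$.*

*Then (i) applies with $w_i=n$, $w'_j=m$ and $d=\lfloor\alpha mn\rfloor$. If $m=n$, it also applies with unit multiplicities and $d=\lfloor\alpha n\rfloor$. If this gives $d=0$, then $X=L$.*

In (ii) the algorithm needs only $X$ and $\alpha$. The next result shows that the constant $1/4$ in Theorem 1, and in the first case of (ii), cannot be improved by any algorithm.

**Theorem 3.** *For all integers $r,d\ge1$ and $n\ge4dr$, there is an $n\times n$ matrix $X=L+S=L'+S'$ with $L\ne L'$ such that:*

*(i) $L$ and $L'$ have rank $r$ and are $\mu$-incoherent with $\mu r/n=1/(4d)$;*

*(ii) $S$ and $S'$ have at most $d$ nonzero entries in each row and column, and $\|S\|_0=\|S'\|_0$.*

*Thus both decompositions have $4d\,\theta\le1$, and $\alpha\mu r=1/4$ with $\alpha=d/n$.*

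The identifiability theorem of Hsu et al. (2011) extends to $\alpha\mu r<1/3$. It concerns a fixed support and a fixed tangent space, so it does not conflict with Theorem 3.

We now allow dense noise. Let $\delta_{ij}$ be the distance from $f_{ij}$ to the span of the columns of $F_L$ and the vectors $f_{i'j'}$ with $(i',j')\in\Omega\setminus\{(i,j)\}$. Define $\delta'_{ij}$ in the same way from $G_L$ and the vectors $g_{i'j'}$. These distances do not depend on the singular values of $L$ or on the sizes of the outliers. Write $\|N\|_{\max}=\max_{i,j}|N_{ij}|$.

**Theorem 4.** *Let $X=L+S+N$, where $S$ has at most $d\ge 1$ nonzero entries in each row and column.*

*(i) If $4d\,\theta(L)<1$ and the weights are those of Algorithm 1, then with probability one all $\delta_{ij}$ and $\delta'_{ij}$ are positive. For every positive $\tau\ge\|N\odot W\|_2$,*

$$|\hat S^\tau_{ij}-S_{ij}|\le\frac{\tau}{\delta_{ij}\delta'_{ij}} .\tag{10}$$

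*(ii) There is an absolute constant $C$ with the following property. Let $m=n\ge2$ and $r\ge1$. Suppose $\operatorname{diag}(s)\,L\,\operatorname{diag}(t)$ is $\mu$-incoherent, where $0<s_i,t_j\le1$, and*

$$C(d+\log n)\le k\le\frac{n}{C\mu r\log n}.$$

*Let the coordinates of the weights be independent and uniform on $\{\pm k^{-1/2}\}$. With probability at least $1-1/n$, for all $N$, all positive $\tau\ge C(n/k)\|N\|_{\max}$ and all $i,j$,*

$$|\hat S^\tau_{ij}-S_{ij}|\le\frac{2\tau}{s_it_j}.$$

For an incoherent $L$ and the largest admissible $k$, part (ii) gives entrywise error $O(\mu r\log n\,\|N\|_{\max})$. It requires a corruption level a logarithmic factor below the threshold.

Finally, the full weighted matrix need not be formed. Let $\omega>2$ be an exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

**Theorem 5.** *Let $X=L+S$, where $L$ has rank $r\ge1$ and is $\mu$-incoherent after some nonsingular diagonal rescaling. Let at most a fraction $\alpha$ of each row and column of $S$ be nonzero. Suppose we are given $\nu$ and $\varepsilon\in(0,1)$ with*

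$$\mu r\le\nu\le m+n,\qquad4\alpha\nu\le1-\varepsilon.$$

*With probability at least $1-1/(m+n)$, an exact factorization of $L$ can be computed in*

$$O\Big((m+n)\,\nu^{\omega-1}\big(\varepsilon^{-2}\log(m+n)\big)^{2\omega}\Big)$$

*arithmetic operations and random draws.*

## 4. Examples and comparisons

The comparisons in this section are analytical. We report no numerical experiments.

### 4.1 Background estimation

Suppose the background is one image with $m\ge2$ pixels under changing illumination. Then $L=uv^T$, and we assume $u$ and $v$ have no zero entries. By Corollary 2(ii), the background is recovered exactly if the foreground covers less than a quarter of each frame, and covers each pixel in less than a quarter of the frames. Contrast and illumination are otherwise unrestricted.

An object that stops for a long time violates the second condition. Dutta et al. (2017) handled static foreground by giving large weights to frames that look like pure background. Corollary 2(i) makes that device exact for our method.

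Suppose we are given $n_0$ trusted frames, and each pixel is covered in less than a quarter of them. As before, less than a quarter of every frame is covered. Give multiplicity $4nm$ to each trusted frame, $1$ to every other frame, and $4nn_0$ to each pixel. Put $d=mnn_0-1$.

The weighted outlier counts are at most $(m-1)nn_0$ per column and $(n_0-1)nm+n$ per row, and both are at most $d$. A uniformly random pixel and a uniformly random trusted frame serve as the bases. Recovery is therefore exact even if an object stays in place during all the other frames.

### 4.2 Comparison with convex RPCA and WSVT

Theorem 1 covers instances on which (2) fails for every $\lambda$. Let $n\ge9$ and $L=vv^T$, where $v$ is a unit vector with no zero entries and $v_1^2>3/4$. Let $S$ be a single $2\times2$ block of ones. Then $\theta(L)=1/n$, so Theorem 1 applies with $d=2$.

Suppose $L$ solved (2). Comparison with $B=X$ gives $4+\lambda\le\lambda\|X\|_*\le3\lambda$, so $\lambda\ge2$. Optimality also requires a subgradient $Y=vv^T+Z$ of the nuclear norm with $\lambda\|Y\|_{\max}\le1$, where $Zv=Z^Tv=0$ and $\|Z\|_2\le1$. But $Y_{11}\ge v_1^2-(1-v_1^2)>1/2$, so $\lambda<2$, a contradiction.

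Theorem 1 also covers instances on which (4) fails for every $W$ and $\tau$. Projecting the columns of $B$ orthogonally onto $\operatorname{range}(X)$ does not increase $\|B\|_*$. If it changes $B$, it strictly decreases the first term of (4). So every WSVT solution has its columns in $\operatorname{range}(X)$.

Now take $m>n\ge5$, $L=\mathbf 1\mathbf 1^T$ and $S=\begin{pmatrix}I_n\\0\end{pmatrix}$. Then $\mathbf 1\notin\operatorname{range}(X)$, so $L$ is not even a limit of WSVT solutions. Theorem 1 applies with $d=1$.

### 4.3 Computation time comparison

Table 1 lists guarantees for $n\times n$ matrices with arbitrary outlier positions. Costs are for bounded $\mu$ and fixed $\varepsilon$, without logarithmic factors, and $c_0$ denotes a small constant.

| Method | Condition | $\mu$ measured after rescaling | Cost |
|---|---|---|---|
| Hsu et al. (2011) | $\alpha\mu r<1/8$ | no | one convex program |
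| Netrapalli et al. (2014) | $\alpha\mu r\le c_0$ | no | $n^2r^2$ |
| Cherapanamjeri et al. (2017) | $\alpha\mu r\le c_0$ | no | $nr^3$ |
| Algorithm 1 | $\alpha\mu r<1/4$ | yes | $(nd)^\omega$ |
| Theorem 5 | $\alpha\mu r\le(1-\varepsilon)/4$ | yes | $nr^{\omega-1}$ |

*Table 1: Recovery conditions and costs. The last two methods terminate with the exact answer.*

## 5. Conclusion and Future Research

We showed that random rank-one weights and one SVD separate a low-rank matrix from sparse outliers throughout the range $\alpha\mu r<1/4$. This is the whole range in which the bounds $\alpha$, $\mu$ and $r$ guarantee a unique answer. The analysis depends only on which rows and columns of $L$ are independent, so it also covers highly coherent matrices.

Two questions remain open. We have not bounded the distances $\delta_{ij}$ quantitatively near the threshold, and such a bound would govern numerical precision there. We also do not know whether the weights can be chosen deterministically in polynomial time.

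## Appendix A.

We prove three lemmas and then the results of Section 3. The first two lemmas are standard. Lemma 6 describes volume sampling, and Lemma 7 is a form of Wedderburn's rank reduction formula (Chu et al., 1995).

**Lemma 6.** *If $D_1LD_2$ is $\mu$-incoherent for nonsingular diagonal $D_1,D_2$, then $L$ has random row and column bases $I,J$ with $\Pr(i\in I)\le\mu r/m$ and $\Pr(j\in J)\le\mu r/n$.*

**Proof.** Rescaling does not change the bases, so assume $D_1$ and $D_2$ are identities and $U^TU=I_r$. Give each $r$-set $I$ of rows the probability $\det(U_I)^2$. By the Cauchy–Binet formula these numbers sum to one, and

$$\Pr(i\notin I)=\det(I_r-u_iu_i^T)=1-\|u_i\|^2 .$$

Only bases have positive probability. The same argument applies to columns. ∎

**Lemma 7.** *Let $M=\sum_t\sigma_tf_tg_t^T$, where $\{f_t\}$ and $\{g_t\}$ are linearly independent families. Then $\operatorname{rank}(M)$ is the number of nonzero $\sigma_t$. Moreover, $f_t\in\operatorname{range}(M)$ if and only if $\sigma_t\ne0$, and in that case $g_t^TM^+f_t=1/\sigma_t$.*

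**Proof.** Choose $\xi_t,\zeta_t$ such that $\xi_t^Tf_{t'}$ and $\zeta_t^Tg_{t'}$ equal $1$ for $t=t'$ and $0$ otherwise. Then $M\zeta_t=\sigma_tf_t$ and $M^T\xi_t=\sigma_tg_t$. So the range of $M$ is the span of those $f_t$ with $\sigma_t\ne0$, which gives the first two claims. For the last,

$$\sigma_t^2\,g_t^TM^+f_t=\xi_t^TMM^+M\zeta_t=\xi_t^TM\zeta_t=\sigma_t.\qquad∎$$

The next lemma is the main step.

**Lemma 8.** *Assume the hypotheses of Theorem 1. Fix any position $(i_0,j_0)$ and let $\Omega'=\Omega\cup\{(i_0,j_0)\}$. There are complex weights for which the columns of $F_L$, together with the vectors $f_{ij}$ for $(i,j)\in\Omega'$, are linearly independent.*

**Proof.** We use two standard facts about a projection of a complex constructible set. The dimension of the set is at most the dimension of its image plus the largest dimension of a fibre. If every nonempty fibre has positive dimension, then the image has smaller dimension than the set.

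For a tuple $\Phi=(\Phi_1,\dots,\Phi_r)$ of $k\times k$ matrices, write $\Phi[i]=\sum_\ell U_{i\ell}\Phi_\ell$. A linear relation among our vectors consists of a tuple $\Phi$ and scalars $E_{ij}$ with

$$\Phi[i]\,p_i+\sum_{j:\,(i,j)\in\Omega'}E_{ij}q_j=0\qquad\text{for all }i.\tag{11}$$

Let $Q_i$ be the span of the $q_j$ with $(i,j)\in\Omega$, and let $Q'_i$ be the span of those with $(i,j)\in\Omega'$. Consider the constructible set

$$\mathcal Z=\big\{(\Phi,p,q):\ \Phi\ne0,\ \ \Phi[i]\,p_i\in Q'_i\ \text{ for all }i\big\}.$$

We claim that $\dim\mathcal Z\le(m+n)k$.

For a point of $\mathcal Z$, let $H_i$ be the range of $\Phi[i]$ and let $\rho_i=\dim H_i$. Call $(i,j)\in\Omega$ a *hit* if

$$q_j\in H_i+\operatorname{span}\{q_{j'}:(i,j')\in\Omega,\ j'<j\}.\tag{12}$$

Let row $i$ contain $d_i\le d$ elements of $\Omega$, of which $h_i$ are hits. Each element that is not a hit adds one dimension, so

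$$\dim(H_i+Q_i)=\rho_i+d_i-h_i,\qquad\dim(H_i\cap Q_i)\le h_i .\tag{13}$$

The second relation follows from the first and $\dim Q_i\le d_i$.

Fixing all the $\rho_i$ and the set of hits divides $\mathcal Z$ into finitely many constructible pieces. We bound the dimension of a nonempty piece by choosing $\Phi$, then $q$, then $p$.

*Choice of $\Phi$.* The $k\times k$ matrices of rank $\rho$ form a set of dimension $\rho(2k-\rho)=\rho(4d-\rho)$. For every row basis $I$, the map $\Phi\mapsto(\Phi[i])_{i\in I}$ is a linear bijection. So the possible $\Phi$ form a set of dimension at most $\sum_{i\in I}\rho_i(4d-\rho_i)$. Averaging over the random row basis bounds this dimension by

$$\theta(L)\sum_i\rho_i(4d-\rho_i)\ <\ \sum_i\Big(\rho_i-\frac{\rho_i^2}{4d}\Big).\tag{14}$$

The inequality is strict because $\Phi\ne0$ forces $1\le\rho_i\le2d$ for some $i$.

*Choice of $q$.* Fix $\Phi$ and choose $q_1,\dots,q_n$ in order. A hit $(i,j)$ confines $q_j$ to the subspace in (12), which is determined by the earlier choices. That subspace lies in $H_i+Q_i$. By (13), its codimension is at least

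$$k-(\rho_i+d-h_i)=d+h_i-\rho_i .$$

Column $j$ contains at most $d$ hits. Hence the largest codimension imposed on $q_j$, taken to be zero if there is no hit, is at least $1/d$ times the sum of these lower bounds. Summing over $j$, the possible $q$ form a set of dimension at most

$$nk-\frac1d\sum_ih_i(d+h_i-\rho_i).\tag{15}$$

*Choice of $p$.* Fix $\Phi$ and $q$. The condition $\Phi[i]p_i\in Q'_i$ confines $p_i$ to a subspace of codimension $\rho_i-\dim(H_i\cap Q'_i)$. By (13) this is at least $\rho_i-h_i$ for $i\ne i_0$. For $i=i_0$ it is at least $\rho_i-h_i-1$, because $Q'_{i_0}$ exceeds $Q_{i_0}$ by at most one dimension. So the possible $p$ form a set of dimension at most

$$mk+1-\sum_i(\rho_i-h_i).\tag{16}$$

When we add (14), (15) and (16), the linear terms cancel and the quadratic terms form squares. The piece has dimension strictly less than

$$(m+n)k+1-\frac1{4d}\sum_i(\rho_i-2h_i)^2 .$$

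Dimensions are integers, so the claim follows.

Now project $\mathcal Z$ to the weights $(p,q)$. Every nonempty fibre has positive dimension, since $\Phi$ can be multiplied by any nonzero scalar. The image therefore lies in a proper algebraic subset of $\mathbb C^{(m+n)k}$.

Choose weights outside this subset such that every set of at most $k$ of the $q_j$ is independent. Then (11) forces $\Phi=0$. Each row of $\Omega'$ has at most $d+1\le k$ elements, so (11) also forces $E=0$. ∎

**Proof of Theorem 1.** By Lemma 8, for each $(i_0,j_0)$ the matrix $[F_L,(f_{ij})_{(i,j)\in\Omega'}]$ has a minor, using all its columns, that is a nonzero polynomial in the weights. The entries have degree at most one, so this polynomial has degree at most $mk$.

Exchanging rows with columns and $p$ with $q$ gives such a minor of $[G_L,(g_{ij})_{(i,j)\in\Omega'}]$, of degree at most $nk$. Take the product of these $2mn$ minors, and fix weights at which it is nonzero.

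(i), (ii) Expansion (6) remains true with $\Omega'$ in place of $\Omega$, since any added term has coefficient zero. Lemma 7 gives the rank identity and shows that (8) is correct at $(i_0,j_0)$. This position was arbitrary.

(iii) By (i) and (7), $L$ is a minimizer and the minimum is $\operatorname{rank}(M)$. Let $B$ be any minimizer, and put $S'=X-B$. The expansion (6) for the pair $(B,S')$ has exactly $\operatorname{rank}(M)$ rank-one terms, so both of its families of factors are independent. Lemma 7 and (ii) then give $S'_{ij}=S_{ij}$ on the support of $S'$.

Thus $E=B-L=S-S'$ is obtained from $S$ by setting some entries to zero. Equality of the two objective values gives

$$\|E\|_0=k^2\big(\operatorname{rank}(B)-r\big).\tag{17}$$

Let $\rho=\operatorname{rank}(E)$. The range of $E$ is spanned by $\rho$ of its columns, so the set $T$ of its nonzero rows has at most $d\rho$ elements. In particular, $\|E\|_0\le d^2\rho$.

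A vector in $\operatorname{range}(L)$ is determined by its entries on any row basis $I$, and vectors in $\operatorname{range}(E)$ vanish outside $T$. Therefore

$$\dim\big(\operatorname{range}(L)\cap\operatorname{range}(E)\big)\le\mathbb E\,|I\cap T|\le\theta(L)\,d\rho\le\rho/4 .$$

The same bound holds for the row spaces. Take a rank factorization $E=U_EV_E^T$. Sylvester's inequality, applied to $B=[U\ U_E][V\ V_E]^T$, gives

$$\operatorname{rank}(B)\ge2(r+\rho-\rho/4)-(r+\rho)=r+\rho/2 .$$

Now (17) yields $d^2\rho\ge2d^2\rho$. Hence $\rho=0$ and $B=L$. ∎

**Proof of Corollary 2.** (i) After repetition, the sparse part has at most $d$ nonzero entries in each row and column. Replace each member of $I$ and of $J$ by a uniformly random one of its copies. This gives random bases of the enlarged low-rank part with all inclusion probabilities below $1/(4d)$. Theorem 1 applies.

(ii) In the first case use the bases of Lemma 6. In the second use uniformly random $r$-sets, which satisfy the same bounds with $\mu=1$. The weighted outlier counts are integers not exceeding $\alpha mn$, so they are at most $d$. Since $4d\mu r<mn$, we have $\mu r/m<n/(4d)$ and $\mu r/n<m/(4d)$, as required.

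For $m=n$ with unit multiplicities, the counts are at most $d=\lfloor\alpha n\rfloor$, and $\mu r/n<1/(4d)$. ∎

**Proof of Theorem 3.** Let $z=(1,1,1,1)^T$ and $z'=(1,1,-1,-1)^T$. Let $\Pi$ and $\Pi'$ be the matrices of the permutations $(13)(24)$ and $(14)(23)$. Then

$$zz^T-2\Pi=z'z'^T+2\Pi'.$$

Apply the map $A\mapsto I_r\otimes A\otimes\mathbf 1_d\mathbf 1_d^T$ to the four terms, and pad with zeros to size $n\times n$. This gives $L+S=L'+S'$ with $L\ne L'$.

The column and row spaces of $L$ and of $L'$ are each spanned by $r$ disjointly supported sign vectors with $4d$ nonzero entries. This proves (i). Both $S$ and $S'$ have $4dr$ nonzero rows and $4dr$ nonzero columns, each with exactly $d$ nonzero entries. This proves (ii). The bound on $\theta$ follows from Lemma 6. ∎

The remaining proofs use two published estimates.

**(A)** (Tropp, 2012, Theorem 1.1.) Let $Y$ be a sum of independent positive semidefinite $\ell\times\ell$ matrices, each of norm at most $R$. Then

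$$\Pr\{\lambda_{\min}(Y)\le(1-\epsilon)\lambda_{\min}(\mathbb EY)\}\le\ell\, e^{-\epsilon^2\lambda_{\min}(\mathbb EY)/(2R)}\qquad(0<\epsilon<1),$$

$$\Pr\{\|Y\|_2\ge t\}\le\ell\,2^{-t/R}\qquad(t\ge6\|\mathbb EY\|_2).$$

**(B)** (Vershynin, 2012, Theorem 5.39.) Consider an $\ell\times\ell'$ matrix of independent random signs with $\ell\ge\ell'$. With probability at least $1-2e^{-c_1t^2}$, all its singular values lie within $C_1\sqrt{\ell'}+t$ of $\sqrt\ell$. Here $c_1,C_1>0$ are absolute constants.

**Proof of Theorem 4.** (i) Positivity of the distances follows from the independence established in the proof of Theorem 1. We prove (10) for any $k$ and any weights with $\delta_{ij}\delta'_{ij}>0$.

Write $f=f_{ij}$ and $g=g_{ij}$, and define

$$K(M)=\begin{pmatrix}\tau I&M\\-M^T&\tau I\end{pmatrix},\qquad Z=\begin{pmatrix}f&0\\0&g\end{pmatrix},\qquad\Theta=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

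Block inversion gives

$$H(M):=Z^TK(M)^{-1}Z=\begin{pmatrix}a&-c\\c&b\end{pmatrix}.$$

Since $a,b>0$, this matrix is invertible, and $\hat S^\tau_{ij}$ is the $(1,2)$ entry of its inverse.

Let $M_0=M-S_{ij}fg^T$, and let $a_0,b_0,c_0$ be the corresponding numbers. We have $K(M)=K(M_0)+S_{ij}Z\Theta Z^T$. The resolvent identity gives $H(M_0)-H(M)=S_{ij}H(M_0)\Theta H(M)$, so $H(M)^{-1}=H(M_0)^{-1}+S_{ij}\Theta$. Consequently

$$|\hat S^\tau_{ij}-S_{ij}|=\frac{|c_0|}{a_0b_0+c_0^2}\le\frac1{2\sqrt{a_0b_0}} .$$

Choose a unit vector $\xi$ orthogonal to the span that defines $\delta_{ij}$, with $\xi^Tf=\delta_{ij}$. By (6), $M_0^T\xi=(N\odot W)^T\xi$, which has norm at most $\tau$. The Cauchy–Schwarz inequality gives

$$\delta_{ij}^2\le f^T(M_0M_0^T+\tau^2I)^{-1}f\cdot\xi^T(M_0M_0^T+\tau^2I)\xi\le2\tau a_0 .$$

In the same way $(\delta'_{ij})^2\le2\tau b_0$, and (10) follows.

(ii) First suppose all $s_i$ and $t_j$ equal $1$. The distances $\delta_{ij}$ depend on $U$ only through its range, so take $U^TU=I_r$. The hypotheses give

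$$k\|u_i\|^2\le\frac1{C\log n},\qquad d+1\le\frac{2k}C,\qquad rk^2\le n^3 .$$

Fix $\Omega'$ as in Lemma 8. Let $F_0$ have columns $f_{ij}$ for $(i,j)\in\Omega'$, and let $\Sigma_i=\sum_{j:(i,j)\in\Omega'}q_jq_j^T$. For $C$ large enough, each of the following steps fails with probability at most $n^{-10}$.

1. The matrix $kF_L^TF_L=k\sum_iu_iu_i^T\otimes p_ip_i^T\otimes I_k$ has mean $I$. By (A), its eigenvalues are at least $0.9$.

2. The matrix $F_0^TF_0$ is block diagonal, and each block is the Gram matrix of at most $d+1$ of the $q_j$. By (B), its eigenvalues lie in $[0.9,1.1]$. In particular $\|\Sigma_i\|_2\le1.1$.

3. The matrix $A=\sum_iu_iu_i^T\otimes\Sigma_i$ equals $\sum_j\big(\sum_{i:(i,j)\in\Omega'}u_iu_i^T\big)\otimes q_jq_j^T$. The terms of the sum over $j$ are independent and have norm at most $1/(C\log n)$. Also $\|\mathbb EA\|_2\le(d+1)/k$. By (A), $\|A\|_2\le1/600$.

4. Fix $q$ satisfying steps 2 and 3. The matrix $kF_L^TF_0F_0^TF_L=k\sum_iu_iu_i^T\otimes p_ip_i^T\otimes\Sigma_i$ has independent terms of norm at most $1.1/(C\log n)$. Its mean has norm $\|A\|_2$. By (A), its norm is at most $1/100$.

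Thus the Gram matrix of $[\sqrt k\,F_L,\ F_0]$ has smallest eigenvalue at least $0.9-0.1$, so $\delta_{i_0j_0}^2\ge0.8$. The same argument applies to $\delta'_{i_0j_0}$. We take a union bound over the $n^2$ positions.

For general $s$, the map $\operatorname{diag}(s)\otimes I_k$ has norm at most one. It multiplies $f_{ij}$ by $s_i$, and it carries the span defining $\delta_{ij}$ onto the corresponding span for the rescaled matrix. Hence $\delta_{ij}\ge\sqrt{0.8}\,s_i$, and likewise $\delta'_{ij}\ge\sqrt{0.8}\,t_j$.

Finally, let $P$ and $Q$ be the $n\times k$ matrices with rows $p_i^T$ and $q_j^T$. For unit vectors $\xi,\zeta$ with blocks $\xi_i,\zeta_j$, the Cauchy–Schwarz inequality gives

$$|\xi^T(N\odot W)\zeta|=\Big|\sum_{i,j}N_{ij}(\xi_i^Tq_j)(p_i^T\zeta_j)\Big|\le\|N\|_{\max}\|Q\|_2\|P\|_2 .$$

By (B), $\|P\|_2\|Q\|_2\le Cn/k$ except with probability $n^{-10}$. Then $\tau\ge\|N\odot W\|_2$, and (10) gives the result. The total failure probability is at most $(8n^2+1)n^{-10}\le1/n$. ∎

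**Proof of Theorem 5.** Let $\Lambda=\log(m+n)$. For a large absolute constant $C$, put

$$s=\lceil C\nu\varepsilon^{-2}\Lambda\rceil,\qquad d=\Big\lfloor\frac{(1-2\varepsilon/3)s}{4\nu}\Big\rfloor,\qquad T=\Big\lceil\frac{3(m+n)\Lambda}s\Big\rceil .$$

Draw lists $I_1,\dots,I_T$ of $s$ rows and lists $J_1,\dots,J_T$ of $s$ columns, with all indices independent and uniform. Let $U,V$ be orthonormal bases for the column and row spaces of the incoherent rescaling of $L$. With probability at least $1-1/(m+n)$, the following statements and their transposed versions all hold.

1. Every row occurs in some list. Indeed, a given row is missed with probability at most $e^{-Ts/m}\le(m+n)^{-3}$.

2. For each $t$, $\lambda_{\min}\big(\sum_{i\in I_t}u_iu_i^T\big)\ge(1-\varepsilon/2)s/m$. This is (A) with $R=\nu/m$.

3. For each $t$ and each column $j$, at most $d$ positions of $I_t$ have $S_{ij}\ne0$. This count is binomial with mean at most $(1-\varepsilon)s/(4\nu)$. By Bernstein's inequality, it exceeds $d$ with probability at most $e^{-c_2\varepsilon^2s/\nu}$ for an absolute $c_2>0$.

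Consider any of the $s\times s$ submatrices $X_{I_1J_t}$ or $X_{I_tJ_1}$. By statement 2, its low-rank part has rank $r$. After rescaling, orthonormal bases of its column and row spaces have squared row norms at most $\nu/((1-\varepsilon/2)s)<1/(4d)$. By Lemma 6, statement 3 and Theorem 1, Algorithm 1 with fresh weights recovers this low-rank part.

By statement 1 we thereby obtain the full rows $L_{I_1,\cdot}$ and the full columns $L_{\cdot,J_1}$. Since $L_{I_1J_1}$ has rank $r$,

$$L=L_{\cdot,J_1}\,(L_{I_1J_1})^+\,L_{I_1,\cdot}\,.$$

Each weighted matrix has order $sk$, where $k=2d=O(\varepsilon^{-2}\Lambda)$. Its pseudoinverse and the projector $MM^+$ can be computed from a rank factorization in $O((sk)^\omega)$ operations (Ibarra et al., 1982). Each entry of (8) uses one $k\times k$ block of each, so all entries together cost $O(s^2k^2)$. The total is $O(T(sk)^\omega)$. Since $Ts=O((m+n)\varepsilon^{-2}\Lambda)$, this is the stated bound. ∎
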